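# Stability of Optimal Colorings Singles Out Max-$k$-Cut Among Irredundant Weighted Interference Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal colorings of Max-$k$-Cut games resist small coalitions, although for $k\ge3$ they need not resist all coalitions. How much of this behavior is due to the particular payoff? We let an edge whose ends have colors $a$ and $b$ pay both ends $f(a,b)$, where $f$ is symmetric, nonnegative and zero on the diagonal. Suppose that $f$ is irredundant, meaning that each of its $k$ colors is needed to reach the optimum on some graph. For $k\ge3$ we determine the size of the smallest coalition that can profitably leave an optimal coloring of a weighted graph. It is four for Max-$k$-Cut, three for every other ultrametric, and two in all remaining cases. Every such $f$ also has an unstable optimum on a simple, connected, unweighted graph. When $f$ is the adjacency function of a graph $H$, irredundancy is not needed: all optimal colorings of unweighted graphs resist coalitions of at most four players exactly when the chromatic number of $H$ equals its clique number. This gives a characterization of perfect graphs by coalitional stability.

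**Keywords:** Max-$k$-Cut games, Strong equilibria, Optimal colorings, Ultrametrics, Perfect graphs

## 1 Introduction

Which features of a payoff protect a social optimum from coalitions? In the usual interpretation of the Max-$k$-Cut game, neighboring transmitters interfere fully on a common channel and not at all on distinct channels. Other interference patterns are just as natural. Nearby channels may overlap, channels may be grouped into bands, or only certain pairs of channels may be compatible. In each of these models, no transmitter can gain by leaving a welfare-maximizing assignment alone.

For Max-$k$-Cut, stability extends to small coalitions, and on unweighted graphs it was conjectured to extend to all coalitions. Gogoi (2026) refuted the conjecture for every $k\ge3$ with a coalition of sixteen players. This raises two questions about the model itself. Would the conjecture hold for some other interference pattern on three or more channels? Is resistance to small coalitions a general phenomenon, or is it special to Max-$k$-Cut? We show that the conjecture fails whenever a third channel is ever useful. We also show that, among models without redundant channels, resistance to coalitions of at most three players on weighted graphs characterizes Max-$k$-Cut.

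Formally, a *separation* on the color set $[k]=\{1,\dots,k\}$ is a symmetric function $f\colon[k]^2\to[0,\infty)$ with $f(a,a)=0$ for all $a$. Let $G=(V,E)$ be a finite simple graph with positive edge weights $w$. It is *unweighted* if all weights equal one. Under a coloring $\sigma\colon V\to[k]$, whose values we write as $\sigma_v$, the utility of a player and the value of the coloring are
$$
u_v(\sigma):=\sum_{v'\in N(v)}w_{vv'}f(\sigma_v,\sigma_{v'}),
\qquad
\mathcal C(\sigma):=\sum_{vv'\in E}w_{vv'}f(\sigma_v,\sigma_{v'}).
$$
Social welfare equals $2\mathcal C(\sigma)$, and $\sigma$ is *optimal* if it maximizes $\mathcal C$.

A pair $(S,\tau)$ is a *strong deviation* from $\sigma$ if $\tau$ differs from $\sigma$ exactly on the nonempty set $S$ and $u_v(\tau)>u_v(\sigma)$ for all $v\in S$. A coloring with no strong deviation is a *strong equilibrium* (Aumann, 1959). One with no strong deviation by at most $r$ players is an *$r$-strong equilibrium*.

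Let $s(f)$ be the least size of a coalition that has a strong deviation from an optimal coloring of some weighted graph. Let $s_1(f)$ be the same minimum over unweighted graphs. Either value is $\infty$ if no such deviation exists, and $s(f)\le s_1(f)$. The graph may always be taken connected, by passing to a component that meets the coalition.

A separation is *uniform* if it is a positive constant off the diagonal, which gives the Max-$k$-Cut game. It is an *ultrametric* if it is positive off the diagonal and
$$f(a,c)\le\max\{f(a,b),f(b,c)\}\qquad\text{for all }a,b,c.$$
Ultrametrics describe channels arranged in nested bands. Finally, $f$ is *irredundant* if for each color there is a weighted graph all of whose optimal colorings use that color. This is the notion of a core in valued constraint satisfaction (Huber et al., 2014; Thapper and Živný, 2016).

The earlier work on these quantities that we know of concerns uniform $f$. Gourvès and Monnot (2009, 2010) settled the weighted case. For unweighted graphs, Carosi et al. (2019) proved that optimal colorings are $5$-strong equilibria, and Garuglieri et al. (2024) raised this to $7$. Table 1 places these results beside ours. A classification in a similar spirit appears in Chierichetti et al. (2018), who relate tree metrics to the existence of optimal Nash equilibria in coordination games with private preferences.

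**Table 1.** Smallest coalitions that can leave an optimal coloring.

| Separation | Result | Reference |
|---|---|---|
| Uniform, $k=2$ | $s=s_1=\infty$ | Gourvès and Monnot (2009) |
| Uniform, $k\ge3$ | $s=4$ | Gourvès and Monnot (2009, 2010) |
| Uniform, $k\ge3$ | $s_1\ge8$ | Garuglieri et al. (2024) |
| Uniform, $k\ge3$ | $s_1\le16$ | Gogoi (2026) |
| Irredundant nonuniform ultrametric | $s=3$, $s_1<\infty$ | Theorem 1 |
| Irredundant, not an ultrametric | $s=2$, $s_1<\infty$ | Theorem 1 |
| Adjacency in $H$, $\chi(H)>\omega(H)$ | $s=2$, $s_1\le4$ | Theorem 3 |

Our main result determines $s(f)$ for every irredundant separation. Its uniform cases are the known ones, and the nonuniform cases are new.

**Theorem 1.** *Let $f$ be an irredundant separation on $k\ge2$ colors. Then*
$$
s(f)=\begin{cases}
\infty&\text{if }k=2,\\
4&\text{if }k\ge3\text{ and }f\text{ is uniform},\\
3&\text{if }f\text{ is a nonuniform ultrametric},\\
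2&\text{if }f\text{ is not an ultrametric}.
\end{cases}
$$
*Moreover, $s_1(f)<\infty$ whenever $k\ge3$.*

For example, if all off-diagonal values of $f$ lie in $[1,1+k^{-2}]$, then every optimal coloring of $K_k$ uses all colors, so $f$ is irredundant. The $3$-strong guarantee of Gourvès and Monnot is therefore destroyed by every sufficiently small nonuniform perturbation of the off-diagonal payoffs.

The negative conclusions hold without irredundancy.

**Corollary 2.** *Let $f$ be any separation for which some weighted graph has no optimal coloring with at most two colors. Then $s(f)\le4$, and some simple, connected, unweighted graph has an optimal coloring that is not a strong equilibrium.*

For a finite simple graph $H$ on the color set, let $f_H(a,b)$ be $1$ if $ab\in E(H)$ and $0$ otherwise. Thus $H$ records the compatible pairs of channels. Here the outcome is governed by the chromatic number $\chi(H)$ and the clique number $\omega(H)$.

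**Theorem 3.** *Let $H$ be a finite simple graph.*

1. *If $\chi(H)\le2$, then $s(f_H)=s_1(f_H)=\infty$.*
2. *If $\chi(H)=\omega(H)\ge3$, then $s(f_H)=4$ and $8\le s_1(f_H)\le16$.*
3. *If $\chi(H)>\omega(H)$, then $s(f_H)=2$ and $3\le s_1(f_H)\le4$. If in addition $H$ is triangle-free, then $s_1(f_H)=4$.*

A graph is perfect if $\chi=\omega$ on each of its induced subgraphs, so the next statement follows at once.

**Corollary 4.** *A graph $H$ is perfect if and only if, for every nonempty set $X\subseteq V(H)$ of available colors, every optimal coloring of every unweighted graph under $f_{H[X]}$ is a $4$-strong equilibrium.*

Section 2 constructs unstable optima from three local patterns in $f$. Section 3 contains the main step, which shows that an irredundant separation avoiding the first pattern is an ultrametric, and completes the proof of Theorem 1. Section 4 treats compatibility graphs.

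## 2 Optimal colorings that admit strong deviations

Throughout this section, $f$ is irredundant and $k\ge2$. Following Gogoi (2026), we attach a coalition to a large graph of *anchors* whose colors are forced by optimality. His complete multipartite anchors are tailored to uniform $f$, so we first build anchors for general $f$.

We often use the following fact. On a finite set, for all large $M$, the maximizers of $Mg+h$ are the maximizers of $h$ among the maximizers of $g$.

### 2.1 Construction of the anchors

An *automorphism* of $f$ is a permutation $\pi$ of $[k]$ with $f(\pi_a,\pi_b)=f(a,b)$ for all $a,b$. The first lemma is a version of the standard way of fixing constants in a core (Huber et al., 2014; Thapper and Živný, 2016).

**Lemma 5.** *There are positive integers $w_{ab}=w_{ba}$, for $a\ne b$, such that the maximizers of*
$$W(\pi):=\sum_{a<b}w_{ab}f(\pi_a,\pi_b)$$
*over all maps $\pi\colon[k]\to[k]$ are exactly the automorphisms of $f$.*

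*Proof.* Taking a disjoint union, we obtain a weighted graph all of whose optimal colorings use every color. Fix an optimal coloring $\sigma$, and let $w^0_{ab}$ be the total weight between its color classes $a$ and $b$. Since $f$ vanishes on the diagonal,
$$\sum_{a<b}w^0_{ab}f(\pi_a,\pi_b)=\mathcal C(\pi\circ\sigma).$$
Hence the identity maximizes this sum, and every maximizer is a permutation.

By the Cauchy–Schwarz inequality, the permutations that maximize $\sum_{a<b}f(a,b)f(\pi_a,\pi_b)$ are exactly the automorphisms. So for small $\varepsilon>0$, the weights $w^0_{ab}+\varepsilon f(a,b)$ have the required maximizers. All automorphisms have equal value under any weights, so this property survives small perturbations. Perturb the weights to positive rationals and clear denominators. ∎

**Lemma 6 (Anchor gap).** *For every $L>0$ there is an unweighted graph with vertex partition $R_1,\dots,R_k$, where $|R_a|\ge L$, that has the following property. For each automorphism $\pi$, it is optimal to color every set $R_a$ with $\pi_a$. Every other coloring has value at least $L$ below the optimum.*

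*Proof.* Take $w$ and $W$ from Lemma 5. Let $W^*=\max W$, and choose $\gamma>0$ so that $W(\pi)\le W^*-\gamma$ for every non-automorphism $\pi$. Let $p>\max w_{ab}$ be a large prime, put $N=p^2$, and let each $R_a$ be a copy of $\mathbb F_p^2$. For $a<b$, join $(x,y)\in R_a$ to $(x',y')\in R_b$ when
$$y+y'-xx'\in\{1,\dots,w_{ab}\}.$$
The edges between $R_a$ and $R_b$ form $w_{ab}$ edge-disjoint $p$-regular point–line incidence graphs. Coloring each $R_a$ with $\pi_a$ therefore has value $pN\,W(\pi)$, for any map $\pi$.

We recall the usual mixing estimate for one of these incidence graphs, with biadjacency matrix $B$. Two distinct vertices on one side have one common neighbor if their first coordinates differ, and none otherwise. Thus $BB^{\mathsf T}=pI+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. As $J'$ is positive semidefinite, $\|B^{\mathsf T}\xi\|\le\sqrt p\,\|\xi\|$ for $\xi\perp\mathbf 1$. Splitting indicator vectors into constant and orthogonal parts gives, for $X\subseteq R_a$ and $Y\subseteq R_b$,
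$$
e(X,Y)\le \frac{p|X||Y|}{N}+\sqrt{p\,\min\{|X|,N-|X|\}\,\min\{|Y|,N-|Y|\}}. \tag{1}
$$

Let $\rho$ be any coloring. Let $m_a$ be the number of vertices of $R_a$ outside a largest color class of $R_a$, and put $m=\max_a m_a$. Define a random map $\pi$ by letting $\pi_a$ be the color of a uniform vertex of $R_a$, independently for each $a$. Applying (1) to all pairs of color classes yields
$$\mathcal C(\rho)\le pN\,\mathbb E\,W(\pi)+\kappa\sqrt p\,m,$$
where $\kappa$ depends only on $f$ and $w$.

Given the other coordinates of $\pi$, at most one value of $\pi_a$ makes $\pi$ a permutation. So $\pi$ fails to be an automorphism with probability at least $m/N$, and
$$\mathcal C(\rho)\le pNW^*-(\gamma p-\kappa\sqrt p)\,m.$$
For large $p$, the loss is at least $L$ whenever $m\ge1$. If $m=0$, then $\pi$ is deterministic, and either it is an automorphism or the loss is at least $pN\gamma\ge L$. ∎

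A player adjacent to anchors receives a payoff of the form
$$\varphi(\cdot)=\sum_{c\in[k]}q_c\,f(\cdot,c),\qquad q_c\ge0.$$
We call such a function a *field*. Given a weighted graph on a set $S$ and a field $\varphi_v$ for each $v\in S$, write
$$
\widehat{\mathcal C}(\rho):=\mathcal C(\rho)+\sum_{v\in S}\varphi_v(\rho_v),
\qquad
\widehat u_v(\rho):=u_v(\rho)+\varphi_v(\rho_v).
$$

**Lemma 7.** *Suppose that $\sigma$ maximizes $\widehat{\mathcal C}$, and that $\tau_v\ne\sigma_v$ and $\widehat u_v(\tau)>\widehat u_v(\sigma)$ for all $v\in S$. Then $s(f)\le|S|$. If the graph on $S$ is unweighted and the fields have integer coefficients, then $s_1(f)\le|S|$.*

*Proof.* Add the graph of Lemma 6. For each positive coefficient $q_c$ of $\varphi_v$, join $v$ to a vertex of $R_c$ by an edge of weight $q_c$. In the integer case, join $v$ instead to $q_c$ distinct vertices of $R_c$ by unit edges. Choose $L$ larger than all coefficients and larger than the greatest possible total contribution of the edges meeting $S$.

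Every optimal coloring then colors the anchors by an automorphism. Applying its inverse to all colors, we may assume that each $R_a$ has color $a$. On such colorings the value is a constant plus $\widehat{\mathcal C}$, and the utility of $v\in S$ is $\widehat u_v$. Hence the extension of $\sigma$ is optimal, and the extension of $\tau$ is a strong deviation from it. ∎

### 2.2 Confining a player to two colors

For uniform $f$, anchors can confine a player to any set of colors. For general $f$ we must keep track of the sets that are available. Call the set of maximizers of a field a *face*, and call a face with two elements a *link*. The idea of studying these sets through hyperplane arrangements is due to Thapper and Živný (2016). We include a proof of the facts we need.

**Lemma 8.**

1. *The set $[k]$ and all singletons are faces.*
2. *The maximizers of a field within a face form a face.*
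3. *Any two colors of a face $F$ are joined by a path of links contained in $F$.*

*Proof.* The zero field gives $[k]$. By Lemma 5, changing the identity map at $a$ strictly decreases $W$. So $a$ is the unique maximizer of $\sum_{b\ne a}w_{ab}f(\cdot,b)$, which proves part 1. For part 2, add to the field a large multiple of a field defining the face.

By part 1, the rows $f(a,\cdot)\in\mathbb R^k$ are distinct vertices of their convex hull, so no three are collinear. The coefficient vectors $q$ for which three given colors tie therefore form a subspace of codimension two.

Let $a,b\in F$. For each color, the positive vectors whose field is maximized only at that color form a nonempty open set. Choose such a vector $q$ for $a$ outside all the subspaces above. Then choose $q'$ for $b$ outside each hyperplane spanned by $q$ and one of those subspaces. No three colors tie anywhere on the segment from $q$ to $q'$, so along it the maximizers within $F$ form a singleton or a link. Near any point of the segment, this set of maximizers can only shrink. The component of the graph of links in $F$ that contains it is thus locally constant, and hence constant. ∎

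### 2.3 A certificate for optimality

Let $\sigma$ and $\tau$ agree outside $S$. For $T\subseteq S$, let $\sigma^T$ equal $\tau$ on $T$ and $\sigma$ elsewhere. With $w_{vv'}=0$ for non-edges, define
$$
D(T):=\sum_{\{v,v'\}\subseteq T}w_{vv'}\bigl[f(\tau_v,\tau_{v'})-f(\sigma_v,\sigma_{v'})\bigr]
+\sum_{v\in T,\;v'\in S\setminus T}w_{vv'}\bigl[f(\tau_v,\tau_{v'})-f(\tau_v,\sigma_{v'})\bigr].
$$
This quantity depends only on the graph induced by $S$ and the moves of its members. The next identity holds for every separation. For Max-$k$-Cut and $T=S$, it is the deviation identity of Gogoi (2026).

**Lemma 9 (Subcoalition identity).** *For every $T\subseteq S$,*
$$
\sum_{v\in T}\bigl(u_v(\tau)-u_v(\sigma)\bigr)=\mathcal C(\sigma^T)-\mathcal C(\sigma)+D(T).
$$
*In particular, a strong deviation from an optimal coloring has $D(T)>0$ for every nonempty $T\subseteq S$.*

*Proof.* The change on an edge inside $T$ is counted twice on each side. An edge from $v\in T$ to $v'\notin T$ contributes $w_{vv'}[f(\tau_v,\tau_{v'})-f(\sigma_v,\sigma_{v'})]$ to the left side. It contributes $w_{vv'}[f(\tau_v,\sigma_{v'})-f(\sigma_v,\sigma_{v'})]$ to $\mathcal C(\sigma^T)-\mathcal C(\sigma)$. The difference is its term in $D(T)$ if $v'\in S$, and is zero otherwise. ∎

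This necessary condition becomes sufficient when all moves follow links. A *gadget* is a weighted graph on a nonempty set $S$, with colorings $\sigma$ and $\tau$, such that

- $\{\sigma_v,\tau_v\}$ is a link for every $v\in S$;
- $D(T)>0$ for every nonempty $T\subseteq S$;
- there are positive integers $n_v$ with $w_{vv'}=n_vn_{v'}$ on every edge.

**Lemma 10.** *If there is a gadget on $S$, then $s(f)\le|S|$ and $s_1(f)<\infty$.*

*Proof.* Let $g_v=u_v(\tau)-u_v(\sigma)$, computed in the gadget. Choose $\varepsilon>0$ with $\varepsilon|S|<D(T)$ for all nonempty $T$. Since $\{\sigma_v\}$ and $\{\tau_v\}$ are faces, the difference $\varphi(\sigma_v)-\varphi(\tau_v)$ takes every real value as $\varphi$ ranges over fields. Choose $\varphi_v$ with
$$\varphi_v(\sigma_v)-\varphi_v(\tau_v)=g_v-\varepsilon.$$
Adding a large multiple of a field that defines the link $\{\sigma_v,\tau_v\}$ preserves this equation. After we do so for all $v$, every maximizer of $\widehat{\mathcal C}$ has the form $\sigma^T$. For $T\ne\varnothing$, Lemma 9 gives
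$$\widehat{\mathcal C}(\sigma^T)-\widehat{\mathcal C}(\sigma)=\varepsilon|T|-D(T)<0.$$
Thus $\sigma$ is the unique maximizer of $\widehat{\mathcal C}$, while $\widehat u_v(\tau)-\widehat u_v(\sigma)=\varepsilon$ for every $v$. Lemma 7 gives $s(f)\le|S|$.

Unique optimality and positive gains are strict inequalities, so we may perturb the fields to have rational coefficients. Choose a positive integer $t$ such that every field $(t/n_v)\varphi_v$ has integer coefficients. Replace $v$ by an independent set of $tn_v$ copies, each carrying this field. Replace each edge by an unweighted complete bipartite graph.

The value of a coloring of the new graph, including its fields, is $t^2$ times the expectation of $\widehat{\mathcal C}$ when one copy of each vertex is sampled uniformly and independently. Hence the lift of $\sigma$ is a maximizer. Under the lifts of $\sigma$ and $\tau$, each copy of $v$ receives $t/n_v$ times the corresponding value of $\widehat u_v$, so every copy gains. Lemma 7 now gives $s_1(f)<\infty$. ∎

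### 2.4 Three profitable coalitional deviations

We say that $f$ has a *peak* if there are links $\{a,b\}$ and $\{a',b'\}$, not necessarily disjoint, with
$$
f(b,b')>\max\{f(b,a'),\,f(a,a'),\,f(a,b')\}. \tag{2}
$$
In other words, one of the four values of $f$ between two links exceeds the other three.

**Lemma 11.**

1. *If $f$ has a peak, there is a gadget with two vertices.*
2. *If $\{a,b\}$ and $\{a,c\}$ are links with $f(a,b)=f(b,c)>f(a,c)>0$, there is a gadget with three vertices.*
3. *If $f$ is uniform and $k\ge3$, there is a gadget with four vertices.*

*Proof.* For part 1, take one unit edge whose ends move $a\to b$ and $a'\to b'$. The three conditions $D(T)>0$ are exactly (2).

For part 2, put $\delta=f(a,b)$ and $\theta=f(a,c)$. Take a triangle whose vertices $1,2,3$ move $a\to b$, $b\to a$ and $a\to c$, respectively. Let $(n_1,n_2,n_3)=(2,1,1)$, so that $w_{12}=w_{13}=2$ and $w_{23}=1$. Direct substitution gives
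$$
\begin{array}{c|ccccccc}
T&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\ \hline
D(T)&2\delta&2\delta+\theta&\delta-\theta&\theta&3\delta+\theta&3\delta-\theta&\delta+\theta
\end{array}
$$
and every entry is positive.

For part 3, Lemma 8 provides distinct links $\{a,b\}$ and $\{a,c\}$. Take the unweighted cycle $1,2,3,4$ with the chord $13$, and let its vertices move $a\to b$, $b\to a$, $a\to c$ and $c\to a$. Every edge is bichromatic under $\tau$, so no term of $D(T)$ is negative. Each vertex moves to the old color of its successor on the cycle. A nonempty proper subset $T$ contains a vertex but not its successor, and this pair gives a positive term. For $T=S$, the chord gives a positive term. ∎

## 3 Ultrametrics and stability against small coalitions

We first record the lower bounds on $s(f)$. We then show that the gadgets of Lemma 11 always attain them when $f$ is irredundant and $k\ge3$.

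### 3.1 Coalitions that cannot deviate

The last two parts of the next statement are due to Gourvès and Monnot (2009, 2010). Lemma 9 gives a short proof of all four.

**Proposition 12.** *Every separation has $s(f)\ge2$. If $f$ is an ultrametric, then $s(f)\ge3$. If $f$ is uniform, then $s(f)\ge4$. If $k=2$, then $s(f)=\infty$.*

*Proof.* Let $(S,\tau)$ be a strong deviation from an optimal coloring $\sigma$, so that $D(T)>0$ for all nonempty $T\subseteq S$. If $|S|=1$ or $k=2$, then $D(S)=0$, a contradiction.

If $|S|=2$, with moves $a\to b$ and $a'\to b'$, the three inequalities give (2). An ultrametric cannot satisfy (2), by the ultrametric inequality along $b,a',a,b'$.

Finally, let $f$ be uniform and $|S|=3$. Since $D(S)>0$, two members $v,v'$ satisfy $\sigma_v=\sigma_{v'}$ and $\tau_v\ne\tau_{v'}$. Since $D(\{v\})>0$, some member has old color $\tau_v$, and it must be the third member. The same member has old color $\tau_{v'}$ by symmetry, which is impossible. ∎

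### 3.2 Separations without peaks

The absence of peaks is a condition on links only, and so far we know only that the links form a connected graph. Nevertheless, this condition determines $f$ from its values on links. Define the *length* of a link $\{a,b\}$ as $f(a,b)$, and put
$$
d(a,b):=\min\{t\ge0:\ a\text{ and }b\text{ are joined by a path of links of length at most }t\}.
$$
Then $d(a,a)=0$ and $d(a,c)\le\max\{d(a,b),d(b,c)\}$, although $d$ might vanish on distinct colors.

**Theorem 13.** *If $f$ is irredundant and has no peak, then $f=d$, and $f$ is an ultrametric.*

The hypotheses of Theorem 13 are in force for the rest of this subsection.

**Lemma 14.** *We have $f\le d$, with equality on links. Moreover, if $\{a,b\}$ is a link of length $\delta$ and $d(b,c)<\delta$, then $f(a,c)=\delta$.*

*Proof.* Let $x_0,\dots,x_r$ be a path of links of length at most $t$. We show that $f(x_i,x_j)\le t$ by induction on $j-i$, the cases $j-i\le1$ being clear. For $j-i\ge2$, consider the four values between the links $\{x_i,x_{i+1}\}$ and $\{x_{j-1},x_j\}$. The three other than $f(x_i,x_j)$ are at most $t$ by induction. Since there is no peak, so is the fourth. Thus $f\le d$, and on a link the reverse inequality holds by definition.

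For the second claim, take a path $b=x_0,\dots,x_r=c$ of links of length less than $\delta$. We have $f(a,x_0)=\delta$. Suppose that $f(a,x_i)=\delta$. Both $f(b,x_i)$ and $f(b,x_{i+1})$ are less than $\delta$, so the absence of peaks forces $f(a,x_{i+1})\ge\delta$. Also $f(a,x_{i+1})\le d(a,x_{i+1})\le\delta$. The claim follows by induction. ∎

For $\delta>0$, the relation $d(a,b)<\delta$ is an equivalence relation on $[k]$. We call its classes *$\delta$-balls*. Diameters below are measured in $d$.

**Lemma 15.** *Let $F$ be a face of diameter at most $\delta$, where $\delta>0$, and let $B_1,\dots,B_m$ be the $\delta$-balls that meet $F$. For each $i$ there is a color $a\in F\cap B_i$ with $f(a,c)=\delta$ for all $c\in\bigcup_{j\ne i}B_j$.*

*Proof.* Colors in two different balls $B_i,B_j$ are at $d$-distance exactly $\delta$. Put
$$F^j:=\{a\in F: f(a,c)=\delta\text{ for all }c\in B_j\}.$$
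This set is disjoint from $B_j$. If it is nonempty, it is a face, because it consists of the maximizers of $\sum_{c\in B_j}f(\cdot,c)$ within $F$.

Call two of the balls *adjacent* if a link contained in $F$ joins them. Such a link has length $\delta$. By Lemma 14, therefore, $F^j$ meets every ball adjacent to $B_j$.

We claim that all the balls are pairwise adjacent, and prove this for all faces of diameter at most $\delta$ by induction on $m$. The adjacency graph is connected by Lemma 8. Suppose that distinct balls $B_i$ and $B_l$ are both adjacent to $B_j$. The face $F^j$ meets both of them and meets fewer than $m$ balls. By induction, a link contained in $F^j\subseteq F$ joins $B_i$ and $B_l$. A connected graph in which every neighborhood is a clique is complete, so the claim holds.

Consequently, if $m\ge2$, then $F^j$ is a face that meets exactly the balls $B_l$ with $l\ne j$. Applying this restriction successively for all $j\ne i$ leaves a nonempty subset of $F\cap B_i$, and each of its colors has the required property. ∎

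Lemma 15 gives equality of $f$ and $d$ at the largest scale, for suitably chosen colors. The next lemma obtains equality at all scales simultaneously. For $X\subseteq[k]$, let $\overline X$ be the set of colors at $d$-distance zero from some element of $X$.

**Lemma 16.** *Every face $F$ has a subset $K$ such that*

1. *$\overline K=\overline F$;*
2. *$f(z,c)=d(z,c)$ for all $z\in K$ and $c\in\overline F$;*
3. *for some strictly positive probability vector $\nu$ on $K$, the sum $\sum_{c\in K}\nu(c)\,d(z,c)$ has the same value $\lambda$ for all $z\in K$.*

*Proof.* We use induction on $|F|$. If $F$ has diameter zero, any singleton in $F$ works, because $0\le f\le d$. Otherwise let $\delta$ be the diameter, and let $B_1,\dots,B_m$ be the $\delta$-balls meeting $F$, so that $m\ge2$. Put
$$
A_i:=F\cap B_i,\qquad
P_i:=\Bigl\{a\in A_i: f(a,c)=\delta\text{ for all }c\in\bigcup_{j\ne i}B_j\Bigr\}.
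$$

*The sets $P_i$ and $A_i$ are faces.* By Lemma 15, $P_i$ is nonempty. It is therefore the set of maximizers within $F$ of $\sum_{j\ne i}\sum_{c\in B_j}f(\cdot,c)$. If we choose $a_j\in P_j$ for each $j$, then $A_i$ is the set of maximizers within $F$ of $\sum_{j\ne i}f(\cdot,a_j)$. Both faces are smaller than $F$. Apply the induction hypothesis to $P_i$ to obtain $K_i$, $\nu_i$ and $\lambda_i$. Since $K_i\subseteq B_i$, we have $\lambda_i<\delta$.

*Balancing the balls.* Define
$$\varphi_i:=\sum_{c\in K_i}\nu_i(c)f(\cdot,c),\qquad \mu_i:=\max_{a\in A_i}\varphi_i(a).$$
Then $\mu_i<\delta$, and $\varphi_i=\delta$ on $F\setminus A_i$ because $K_i\subseteq P_i$. Consider the field $\psi:=\sum_j\varphi_j/(\delta-\mu_j)$. For $a\in A_i$,
$$
\psi(a)=\sum_{j=1}^m\frac{\delta}{\delta-\mu_j}-\frac{\delta-\varphi_i(a)}{\delta-\mu_i}.
$$
The last fraction is at least one, with equality exactly when $\varphi_i(a)=\mu_i$. Hence the maximizers of $\psi$ within $F$ form the face
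$$F^*=\bigcup_{i=1}^m\{a\in A_i:\varphi_i(a)=\mu_i\},$$
which meets every $B_i$. Lemma 15, applied to $F^*$, gives a color $a\in F^*\cap P_i$. As $a\in\overline{K_i}$, we obtain
$$
\mu_i=\varphi_i(a)\le\sum_{c\in K_i}\nu_i(c)\,d(a,c)=\lambda_i. \tag{3}
$$

*The equality $\overline{K_i}=\overline{A_i}$.* Suppose that it fails. The induction hypothesis for $A_i$ then gives a color $x\in A_i\setminus\overline{K_i}$ with $f(x,c)=d(x,c)$ for all $c\in K_i$. Choose $z\in K_i$ minimizing $d(x,z)$. For $c\in K_i$,
$$d(z,c)\le\max\{d(z,x),d(x,c)\}=d(x,c),$$
and the inequality is strict for $c=z$. Since $\nu_i(z)>0$, this gives $\varphi_i(x)>\lambda_i$, contrary to (3).

*Combining the balls.* Put $K=\bigcup_iK_i$. The preceding step proves property 1. For property 2, let $z\in K_i$ and $c\in\overline{A_j}\subseteq B_j$. If $j\ne i$, then $f(z,c)=\delta=d(z,c)$, because $z\in P_i$. If $j=i$, then $c\in\overline{P_i}$ and the induction hypothesis applies.

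For property 3, give each $c\in K_j$ the weight $\nu_j(c)/(\delta-\lambda_j)$. The weighted sum of distances from any $z\in K_i$ is
$$
\frac{\lambda_i}{\delta-\lambda_i}+\sum_{j\ne i}\frac{\delta}{\delta-\lambda_j}
=\sum_{j=1}^m\frac{\delta}{\delta-\lambda_j}-1,
$$
which does not depend on $z$. Normalizing the weights completes the induction. ∎

*Proof of Theorem 13.* Apply Lemma 16 to $F=[k]$. For any color $x$, choose $z\in K$ with $d(x,z)=0$. For every color $c$,
$$f(z,c)=d(z,c)=d(x,c)\ge f(x,c).$$
Every field is thus at least as large at $z$ as at $x$. Since $\{x\}$ is a face, $z=x$. Hence $K=[k]$ and $f=d$. If $d(a,b)=0$, then every field takes equal values at $a$ and $b$, so $a=b$. Therefore $f$ is an ultrametric. ∎

### 3.3 The classification

*Proof of Theorem 1.* Proposition 12 gives the case $k=2$, in which irredundancy makes $f$ uniform, and all the lower bounds. Let $k\ge3$. By Lemma 10, it suffices to find a gadget of the stated size.

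If $f$ is not an ultrametric, it has a peak by Theorem 13, and part 1 of Lemma 11 applies. If $f$ is uniform, part 3 applies.

Suppose that $f$ is a nonuniform ultrametric. It cannot satisfy (2), so $f=d$ by Theorem 13. The links do not all have the same length, since otherwise $d$ would be uniform. They form a connected graph, so there are links $\{a,b\}$ and $\{a,c\}$ with $f(a,b)>f(a,c)>0$. The ultrametric inequality gives $f(b,c)=f(a,b)$, and part 2 of Lemma 11 applies. ∎

*Proof of Corollary 2.* Choose a minimal set $X$ of colors such that every weighted graph has an optimal coloring with values in $X$. By hypothesis, $|X|\ge3$. Let $f'$ be the restriction of $f$ to $X$. Every optimal coloring for $f'$ is optimal for $f$, so $s(f)\le s(f')$ and $s_1(f)\le s_1(f')$.

By minimality, for each $a\in X$ some weighted graph has no optimal coloring with values in $X\setminus\{a\}$. Hence $f'$ is irredundant, and Theorem 1 applies. ∎

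**Example 17 (Redundant colors can create instability).** Let $f$ be the Hamming distance on $\{00,01,10,11\}$. A coloring is optimal exactly when both of its coordinates are maximum cuts, so the colors $00$ and $11$ always suffice. Color an unweighted triangle with $00,00,11$, which is optimal. If the first two players move to $10$ and $01$, each raises its utility from $2$ to $3$. Thus $s_1(f)=2$, and the converse of Corollary 2 fails for general separations.

## 4 Compatibility graphs

For the separations $f_H$, redundant colors have no effect on stability, and the deviating coalition can be kept small even on unweighted graphs. We use the standard reduction of a graph to its core (Hell and Nešetřil, 2004).

*Proof of Theorem 3.* If $H$ has no edge, all utilities vanish and there is nothing to prove. Otherwise let $H'$ be a smallest induced subgraph of $H$ that admits a homomorphism $r\colon H\to H'$. Every homomorphism from $H'$ to itself is onto. These homomorphisms are the optimal colorings of the graph $H'$ under $f_{H'}$, so $f_{H'}$ is irredundant. The graphs $H$ and $H'$ have the same chromatic and clique numbers, and $H'$ is complete exactly when $\chi(H)=\omega(H)$.

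*Reduction to $H'$.* We claim that $s(f_H)=s(f_{H'})$ and $s_1(f_H)=s_1(f_{H'})$. Composing a coloring with $r$ does not decrease the payoff of any edge. Hence optimal colorings for $H'$ are optimal for $H$, which gives one inequality for each parameter.

Conversely, let $(S,\tau)$ be a strong deviation from an optimal coloring $\sigma$ for $H$. By optimality, every edge has the same payoff under $r\circ\sigma$ as under $\sigma$. So $r\circ\sigma$ is optimal for $H'$, and every member of $S$ strictly prefers $r\circ\tau$ to it. The players on which these two colorings differ form a deviating coalition contained in $S$. This proves the claim.

*Complete $H'$.* In this case $f_{H'}$ defines the Max-$\chi(H)$-Cut game. Part 1 and the value of $s$ in part 2 follow from Theorem 1. The bounds on $s_1$ in part 2 are two known results on unweighted Max-$k$-Cut. Every optimal coloring is a $7$-strong equilibrium (Garuglieri et al., 2024), and for each $k\ge3$ some optimal coloring admits a strong deviation by sixteen players (Gogoi, 2026).

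*Incomplete $H'$.* Now $f=f_{H'}$ vanishes on a pair of distinct colors, so it is not an ultrametric and $s(f)=2$. By Theorem 13 there are links $\{a,b\}$ and $\{a',b'\}$ with
$$f(b,b')=1,\qquad f(a,a')=f(a,b')=f(b,a')=0.$$
The coefficient vectors that define the link $\{a,b\}$ are described by homogeneous linear equations and inequalities with integer coefficients. Hence some field $\psi$ with integer coefficients defines this link. Since $\{a\}$ is a face, there is also a color $c$ with $f(a,c)=1$ and $f(b,c)=0$. For a large integer $M$, put $\varphi=M\psi+f(\cdot,c)$, so that $\varphi(a)-\varphi(b)=1$. Define $\varphi'$ for $\{a',b'\}$ in the same way.

Take an unweighted $K_{2,2}$. The vertices on one side carry $\varphi$ and move $a\to b$. Those on the other side carry $\varphi'$ and move $a'\to b'$. For large $M$, every maximizer of $\widehat{\mathcal C}$ has the form $\sigma^T$. If $T$ contains $i$ vertices of the first side and $j$ of the second, then
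$$\widehat{\mathcal C}(\sigma^T)-\widehat{\mathcal C}(\sigma)=ij-i-j=(i-1)(j-1)-1\le0.$$
So $\sigma$ is a maximizer. When all four players move, each gains two units inside the coalition and loses one through its field. Lemma 7 gives $s_1(f)\le4$.

For the lower bound, consider a strong deviation $(S,\tau)$ from an optimal coloring of an unweighted graph. Each member gains at least one, so Lemma 9 gives $D(S)\ge|S|$. Thus at least $|S|$ edges inside $S$ have payoff one under $\tau$. These edges contain a cycle, which $\tau$ maps homomorphically into $H$. Hence $|S|\ge3$, and $|S|\ge4$ if $H$ is triangle-free. ∎

Like the sixteen-player deviation of Gogoi (2026), this four-player deviation ends at another optimal coloring, and each member gains exactly one unit.

**Example 18 (Guard bands).** Let $g\ge1$ and $k\ge2g$ be integers, and call two of the $k$ channels compatible when their distance is at least $g$. For channels on a line, $\chi(H)=\omega(H)=\lceil k/g\rceil$, so optimal colorings of unweighted graphs are always $7$-strong equilibria. For channels on a circle, $H$ is a circular clique, with $\omega(H)=\lfloor k/g\rfloor$ and $\chi(H)=\lceil k/g\rceil$ (Hell and Nešetřil, 2004). The same guarantee then holds if $g$ divides $k$. Otherwise, a coalition of at most four transmitters can leave some optimal assignment.

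## 5 Concluding remarks

The two known facts about optimal colorings of Max-$k$-Cut games have different scopes. Instability on unweighted graphs is shared by every separation for which a third color is ever useful. Stability against three players on weighted graphs is shared by no other irredundant separation, and stability against pairs survives exactly for the ultrametrics among them. For compatibility graphs, stability against small coalitions is decided by the equality $\chi=\omega$.

Two questions remain open. For real-valued separations with redundant colors, deleting those colors gives only an upper bound on $s(f)$, and Example 17 shows that this bound need not be exact. Which separations that never need a third color have $s(f)=\infty$? Also, our bound on $s_1(f)$ in Theorem 1 depends on $f$, whereas every finite value in Theorem 3 is at most sixteen. Is $s_1(f)$ bounded by an absolute constant over all irredundant separations with at least three colors?
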